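\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title[Stabilization time of the face lattice for THMC]{Bounds on the stabilization time of the face lattice for the loopless toric homogeneous Markov chain model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the polytope of the toric homogeneous Markov chain model with $S$ states and time $T$, without initial parameters and without self-loops. For $S=3$, Haws, Mart\'in del Campo and Yoshida bounded its number of vertices independently of $T$ and conjectured that its $f$-vector stabilizes periodically. We show that for many states the face lattice stabilizes very late. There is a constant $c_0>0$ such that, for all large $S$, the polytopes with $3\le T\le 2^{c_0S^2}$ have pairwise non-isomorphic face lattices, none of which occurs again. This is sharp up to the value of $c_0$: for every $S\ge2$ the face lattice, and hence the $f$-vector, is periodic for $T>2^{6S^2}$. Thus the number of combinatorial types and the time at which they become periodic are both $2^{\Theta(S^2)}$.
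\end{abstract}

\keywords{Time homogeneous Markov chains, toric models, polytopes, face lattices}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_T$, with $T\ge 3$, be a Markov chain on the states $[S]=\{1,\ldots,S\}$. The toric homogeneous Markov chain (THMC) model gives a word $w=s_1\cdots s_T$ the probability
\begin{equation}\label{thmc}
p(w)\ \propto\ \gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
Haws, Mart\'in del Campo and Yoshida \cite{HMY} distinguish four versions of \eqref{thmc}. We work throughout with their Model (d), in which the initial parameters $\gamma_i$ are all equal and consecutive states must differ. Its sufficient statistic is the vector of transition counts. We write $P_{S,T}$ for the convex hull of the count vectors of all words.

In 2011, these authors proved that the number of vertices of $P_{3,T}$ is bounded independently of $T$ \cite[Theorem 1.1]{HMY}. Equivalently, the polytopes $P_{3,T}$ fall into finitely many combinatorial types. From computations for $T\le15$ they conjectured that the $f$-vector becomes periodic. With Takemura \cite{HMTY} they then described the $24$ facets of $P_{3,T}$ for all $T\ge5$ and bounded the Markov degree by six. Nor\'en \cite{Noren} lowered this bound to two.

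For any number of states, with self-loops and a fixed initial state, Kuo \cite{Kuo} had shown that the number of vertices is bounded and eventually periodic. He too observed periodic $f$-vectors for three states. In his description, each vertex is a repeated cycle together with $O(S^2)$ further transitions. One might therefore expect that nothing new happens to the polytope once $T$ exceeds a polynomial in $S$. Our main result shows that this is far from true.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0>0$ and $S_0$ with the following property. If $S\ge S_0$ and $3\le T\le 2^{c_0S^2}$, then $P_{S,T}$ is not combinatorially equivalent to $P_{S,T'}$ for any $T'\ge3$ with $T'\ne T$.
\end{thm}

In this range, then, the abstract face lattice determines $T$, without any labels on its vertices or facets. The range cannot be extended, except for the constant in the exponent.

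\begin{thm}\label{thm:upper}
Let $S\ge2$ and $L=\lcm(1,\ldots,S)$. If $T,T'>2^{6S^2}$ and $T\equiv T'\pmod L$, then $P_{S,T}$ and $P_{S,T'}$ are combinatorially equivalent. In particular, they have the same $f$-vector.
\end{thm}

Since $L\le S!$, the two theorems give the following.

\begin{cor}\label{cor:main}
Let $N(S)$ be the number of combinatorial types among the polytopes $P_{S,T}$, $T\ge3$, and let $T_0(S)$ be the first time from which the sequence of types is periodic. As $S\to\infty$,
\[
N(S)=2^{\Theta(S^2)}\qquad\text{and}\qquad T_0(S)=2^{\Theta(S^2)}.
\]
\end{cor}

Eventual periodicity by itself is to be expected from \cite{Kuo}, and from the work of Calegari and Walker \cite{CW} on integer hulls in one-parameter families. The purpose of Theorem~\ref{thm:upper} is its threshold, which matches Theorem~\ref{thm:lower}. We know of no earlier superpolynomial lower bound on $T_0(S)$. Our lower bound concerns the face lattice, and we do not prove one for the $f$-vector alone.

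After fixing notation in Section~\ref{sec:notation}, we prove Theorem~\ref{thm:upper} in Section~\ref{sec:period}. In Section~\ref{sec:structure} we show that, for large $S$, the face lattice recognizes which transitions each vertex uses. Section~\ref{sec:construction} encodes an integer with about $c_0S^2$ binary digits in a graph on $S$ states. In Section~\ref{sec:lower} we find a face that compares this integer with $T$, which proves Theorem~\ref{thm:lower}. Section~\ref{sec:open} lists open problems.

\section{Notation}\label{sec:notation}

\subsection{Words and state graphs}
We put $n=T-1$ and $n'=T'-1$. An \emph{arc} is an ordered pair $ij$ of distinct states. Walks are directed, and $|u|$ is the number of arcs of the walk $u$. A \emph{path} repeats no state, and a \emph{cycle} is a closed walk of positive length with no other repetition. A \emph{word} is a walk with $n$ arcs, unless another length is specified.

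For a walk $u$, let $a(u)\in\R^{S(S-1)}$ count how often $u$ uses each arc. This vector describes the \emph{state graph} of $u$ in the sense of \cite{HMY}. We have
\[
P_{S,T}=\conv\{a(w)\mid w\text{ is a word}\}.
\]
The \emph{support} $\supp(x)$ is the set of arcs with $x_{ij}\ne0$, and the support of a word $w$ is that of $a(w)$. Write $x_{i+}=\sum_jx_{ij}$ and $x_{+i}=\sum_jx_{ji}$. If $x=a(s_1\cdots s_T)$, then
\begin{equation}\label{eq:div}
x_{i+}-x_{+i}=\mathbf 1[s_1=i]-\mathbf 1[s_T=i].
\end{equation}

\subsection{Faces}
We regard $c\in\R^{S(S-1)}$ as a \emph{cost} on the arcs, and call it \emph{valid} if $c\cdot a(w)\ge0$ for all words $w$. The coordinates sum to $n$ on $P_{S,T}$. Hence every nonempty face has the form $\{x\in P_{S,T}\mid c\cdot x=0\}$ with $c$ valid. A word $w$ \emph{lies on} a face if $a(w)$ does.

A \emph{combinatorial equivalence} is an isomorphism of face lattices. Permuting the states and reversing all arcs are symmetries of $P_{S,T}$.

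\section{Periodicity}\label{sec:period}

In this section $n\ge2S^2$. We describe the faces by sparse linear systems in $O(S^2)$ unknowns. The greedy choice of cycles used below comes from Nachtigall's expansion of max-plus matrix powers \cite{Nachtigall}.

A \emph{cycle system} is a sequence $C_1,\ldots,C_r$ of state-disjoint cycles that cover all states but at most one. Let $V_h$ be the set of states outside $C_1,\ldots,C_{h-1}$. Every word meets some $C_h$. The least such $h$ is its \emph{class}, and a word of class $h$ stays in $V_h$.

For each $h$ we define a digraph $H_h$ on the nodes
\[
(i,t,\epsilon)\in V_h\times(\Z/|C_h|\Z)\times\{0,1\}.
\]
Its \emph{sources} are the nodes $(i,0,\mathbf 1[i\in C_h])$. For distinct $i,j\in V_h$ it has the arcs
\[
(i,t,\epsilon)\to\big(j,\,t+1,\,\max(\epsilon,\mathbf 1[j\in C_h])\big).
\]
We keep only the nodes reachable from a source. The \emph{sinks} are the remaining nodes of the form $(j,n,1)$. Each walk in $V_h$ has a unique lift that starts at a source, and the lift of a word of class $h$ ends at a sink.

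Introduce unknowns $c_{ij}$ for the arcs, $\lambda_h$ for the cycles, and $\pi(\alpha)$ for the nodes of the disjoint union of the $H_h$. There are at most $S(S-1)+S+2S^2=3S^2$ of them. Consider the linear forms
\begin{equation}\label{eq:forms}
\begin{array}{ll}
-\pi(\alpha) & \text{for each source $\alpha$ of $H_h$},\\
c_{ij}-\lambda_h+\pi(\alpha)-\pi(\beta) & \text{for each arc $\alpha\to\beta$ of $H_h$ above $ij$},\\
\pi(\beta)+n\lambda_h & \text{for each sink $\beta$ of $H_h$}.
\end{array}
\end{equation}
A \emph{certificate} is a cycle system together with a point $(c,\lambda,\pi)$ at which all these forms are nonnegative.

If $w$ has class $h$, the forms met along its lift to $H_h$ add up to $c\cdot a(w)$. So the cost of a certificate is valid, and $w$ lies on the face it defines exactly when all the forms along the lift vanish.

A \emph{pattern} is a pair $(u,C)$, where $C$ is a cycle and $u$ is a walk meeting $C$, with $|u|<2S^2$ and $|u|\equiv n\pmod{|C|}$. Let $w_n(u,C)$ be the word obtained by inserting $(n-|u|)/|C|$ turns around $C$ at the first visit of $u$ to $C$. The set of patterns and the sets of sinks depend only on $n$ modulo $L$.

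\begin{lem}\label{lem:cert}
Let $n\ge2S^2$.
\begin{enumerate}
\item Every valid cost extends to a certificate.
\item Every vertex of $P_{S,T}$ equals $a(w_n(u,C))$ for some pattern $(u,C)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c$ be valid. As long as $V_h$ has at least two states, choose for $C_h$ a cycle in $V_h$ of least mean cost, and let $\lambda_h$ be this mean. Give each arc of $H_h$ above $ij$ the weight $c_{ij}-\lambda_h$. No closed walk in $H_h$ has negative weight. We may therefore define $\pi(\beta)$ as the least weight of a walk from a source to $\beta$. The forms of the first two kinds are then nonnegative.

If $\beta$ is a sink, $\pi(\beta)$ is attained by a path in $H_h$, which has fewer than $2S^2$ arcs. Its projection $u$ gives a pattern $(u,C_h)$, and $w_n(u,C_h)$ has cost $\pi(\beta)+n\lambda_h$. This is nonnegative because $c$ is valid, which proves (1).

For (2), take a valid $c$ that defines the given vertex, and a word of cost zero. The form at the sink of its lift vanishes. The word $w_n(u,C_h)$ built from that sink thus has cost zero as well.
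\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a nonempty face $F$ of $P_{S,T}$, let $\Pi(F)$ be the set of patterns for which $w_n(u,C)$ lies on $F$. By Lemma~\ref{lem:cert}(2), $F_1\subseteq F_2$ if and only if $\Pi(F_1)\subseteq\Pi(F_2)$. The same holds for $P_{S,T'}$. By symmetry, it suffices to find for each $F$ a face $F'$ of $P_{S,T'}$ with $\Pi(F')=\Pi(F)$.

Take a certificate for $F$, and let $Q(n)$ be the coefficient matrix of the forms \eqref{eq:forms}. It has at most $3S^2$ columns. Each row has at most four nonzero entries, each equal to $\pm1$ or $n$. So every minor is an integer polynomial in $n$ whose coefficients have absolute values summing to at most $4^{3S^2}=2^{6S^2}$. For $n\ge2^{6S^2}$, a nonzero polynomial of this kind has the sign of its leading coefficient. Corresponding minors of $Q(n)$ and $Q(n')$ therefore have the same sign.

The signs of the minors of a real matrix determine which sign vectors occur in its column space. This is the standard fact that a chirotope determines its covectors \cite[Chapter 3]{OM}. Hence there is a certificate for $n'$, with the same cycle system, in which exactly the same forms vanish. Let $F'$ be its face.

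For any pattern, $w_n(u,C)$ and $w_{n'}(u,C)$ have the same class $h$, and both make more than $S$ turns around $C$. After the first turn, the lift of the turns repeats every $|C_h|\le S$ turns. Moreover, $n\equiv n'\pmod{|C_h|}$. The two lifts thus have the same source, the same sink and the same set of arcs. It follows that $\Pi(F')=\Pi(F)$.
\end{proof}

\section{Polytope Structure}\label{sec:structure}

Here $T\ge3$ is arbitrary. We show that the \emph{coordinate faces}
\[
F_{ij}=\{x\in P_{S,T}\mid x_{ij}=0\}
\]
can be recognized in the abstract face lattice. Put $D=4+2\log_2S$. The first lemma combines an exchange argument of Kuo \cite[Lemma 3.1]{Kuo} with a pigeonhole argument as in Eisenbrand and Shmonin \cite{ES}.

\begin{lem}\label{lem:degree}
In the support of a vertex of $P_{S,T}$, at most $D$ arcs leave any one state.
\end{lem}

\begin{proof}
Write the vertex as $x=a(u)+k\,a(C)$, where $|u|<2S^2$ and either $k=0$ or the cycle $C$ meets $u$. This is trivial if $n<2S^2$, and follows from Lemma~\ref{lem:cert} otherwise.

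Suppose that $d$ arcs of $\supp(x)$ leave the state $i$. At least $d-1$ of them occur in $u$. Cutting $u$ at its visits to $i$, we find $d-2$ excursions from $i$ to $i$ with distinct first arcs. After setting one aside, we have $d-3$ excursions whose deletion leaves a walk that still meets $C$ if $k>0$.

If $d>D$, then $2^{d-3}>2S^2$. Two distinct sets of these excursions then have the same total length, and we may take the sets to be disjoint. Replacing either set by a second copy of the other gives words with count vectors $x+z$ and $x-z$. Each excursion has just one arc leaving $i$, and these arcs are distinct, so $z\ne0$. This is impossible for a vertex.
\end{proof}

\begin{lem}\label{lem:largest}
For all sufficiently large $S$ and all $T\ge3$, the proper faces of $P_{S,T}$ with the most vertices are exactly the coordinate faces.
\end{lem}

\begin{proof}
The coordinate faces are proper and, by symmetry, have equally many vertices. Let $F$ be a proper face with at least as many vertices as $F_{12}$, defined by a valid cost $c\ne0$. It suffices to show that $c\ge0$. Indeed, $F$ is then contained in some $F_{ij}$, and so equals it.

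Some orbit of vertices under the permutations of $[S]$ has at least as many members in $F$ as in $F_{12}$. Let $x=a(w)$ belong to this orbit, and let $k\ge2$ be the number of states visited by $w$. For a uniformly random permutation $\sigma$, Lemma~\ref{lem:degree} gives
\begin{equation}\label{eq:prob}
\Pr(\sigma x\notin F)\le\Pr(\sigma x\notin F_{12})=\frac{|\supp(x)|}{S(S-1)}\le\frac{Dk}{S(S-1)}.
\end{equation}

Call an arc $ij$ \emph{regular} if it is cheapest among the arcs entering $j$ and also among the arcs leaving $i$. If $\sigma x\in F$, then the first arc of $\sigma w$ is cheapest among the arcs with its head, since we may change the first letter of the word. Likewise, the last arc is cheapest among the arcs with its tail. Each of these two arcs is uniformly distributed. By \eqref{eq:prob}, at most $2DS$ arcs are irregular.

Call a state \emph{bad} if it is incident with at least $S/4$ irregular arcs, and \emph{good} otherwise. There are at most $16D$ bad states. For large $S$, any two good states send regular arcs to a common state. So the least cost of an arc leaving a good state is a constant $\kappa$. Every good state also sends a regular arc to a good state and receives one from a good state. Two facts follow:
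\begin{itemize}
\item every arc with at least one good end costs at least $\kappa$;
\item from every good state one can walk forever along arcs of cost $\kappa$.
\end{itemize}
As $c$ is valid, the second fact gives $\kappa\ge0$.

Suppose that $c_{ij}<0$ for some arc. Then $j$ is bad. We claim that $c_{jg}>0$ for every good $g$. Otherwise $c_{jg}=\kappa=0$, and a word that begins with $ijg$ and continues along arcs of cost zero has negative cost.

Consequently $\sigma x\notin F$ whenever $\supp(\sigma x)$ contains an arc leaving $j$ and no arc between two bad states. At least $k-1\ge k/2$ states have an outgoing arc in $\supp(x)$, so
\[
\Pr(\sigma x\notin F)\ge\frac{k}{2S}-Dk\,\frac{(16D)^2}{S(S-1)}.
\]
Since $D=O(\log S)$, this contradicts \eqref{eq:prob} for large $S$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $S$ be sufficiently large, and suppose that $P_{S,T}$ and $P_{S,T'}$ are combinatorially equivalent, where $T,T'\ge3$ and $T\ne T'$. Then $T,T'>S$, and there is an equivalence $\Phi$ such that $\supp\Phi(x)=\supp(x)$ for every vertex $x$.
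\end{proposition}

\begin{proof}
A set of arcs contains the support of a vertex if and only if it contains the support of a word. This happens exactly when it contains a cycle or a path with $n$ arcs. The minimal supports of vertices are therefore the cycles with at most $n$ arcs and the paths with $n$ arcs. The largest of them have $\min(n,S)$ arcs.

Given two distinct arcs, some minimal support contains the first but not the second: use a suitable Hamiltonian cycle, or a subpath of it if $n<S$. So the faces $F_{ij}$ are pairwise distinct. By Lemma~\ref{lem:largest}, an equivalence $\Phi$ induces a permutation $\theta$ of the arcs with $\supp\Phi(x)=\theta(\supp x)$ for all vertices $x$. Hence $\min(n,S)=\min(n',S)$. As $n\ne n'$, we get $n,n'\ge S$.

The minimal supports are now just the cycles, so $\theta$ preserves cycles. Since it preserves two-cycles, it permutes the edges of the undirected complete graph. Since it preserves three-cycles, it preserves adjacency of edges. By Whitney's theorem \cite{Whitney}, for $S\ge5$ such a permutation of the edges is induced by a permutation of $[S]$.

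After composing $\Phi$ with a symmetry, we may thus assume that $\theta$ fixes or reverses each arc. The three arcs of a three-cycle must behave alike, so $\theta$ fixes all arcs or reverses all arcs. In the second case we compose $\Phi$ with the reversal.
\end{proof}

\section{Construction}\label{sec:construction}

Let $S$ be large and $S<T\le2^{c_0S^2}$. The constant $c_0$ is chosen in Section~\ref{sub:graph}. Let $\eta\in\{1,2\}$ have the parity of $T$, and define a positive integer $K$ by
\begin{equation}\label{eq:K}
2K=n-\eta-7 .
\end{equation}
We build a simplicial complex of size $O(\log K)$ that computes $K$. We then color its simplices with $O(\sqrt{\log K})$ colors, from which we make the states.

This plan follows Newman's construction of small complexes with prescribed torsion \cite{Newman}, whose first step builds on an idea of Speyer. Newman's coloring is random. Ours is explicit, because we need the result to be a face of $P_{S,T}$. The encoding of a linear system by triples, with one equation for each pair, is in the spirit of De Loera and Onn \cite{DO}.

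\subsection{The complex}
Put $r=\lfloor\log_2K\rfloor$ and $K_k=\lfloor K/2^k\rfloor$. In the unknowns $\mu_k,\nu_k$ ($0\le k\le r$), consider the equation $\nu_r=2\mu_r$ and, for $0\le k<r$, the equations
\begin{equation}\label{eq:system}
\begin{array}{lll}
\mu_k=2\mu_{k+1}, & \nu_k=\mu_{k+1}+\nu_{k+1} & \text{if $K_k$ is even},\\
\mu_k=\mu_{k+1}+\nu_{k+1}, & \nu_k=2\nu_{k+1} & \text{if $K_k$ is odd}.
\end{array}
\end{equation}
By downward induction, the solutions are the multiples of the one with $(\mu_k,\nu_k)=(K_k,K_k+1)$. The \emph{level} of an unknown is its index, and the level of an equation is the index on its left side.

Move all terms to the left. The absolute values of the coefficients of any one unknown then sum to at most $5$, and to at most $2$ for $\mu_0$ and $\nu_0$.

Fix once and for all an oriented triangulated $2$-sphere with five marked triangles, at pairwise distance at least $3$ in its edge graph. Take a copy of this sphere for each unknown, and an oriented circle with three edges for each equation.

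If an unknown has coefficient $b$ in an equation, remove the interiors of $|b|$ marked triangles from its sphere and glue their boundaries to the circle of the equation. Orient the gluing so that this circle has coefficient $b$ in the boundary of the punctured sphere. Finally, remove one more marked triangle from the sphere of $\mu_0$ and one from the sphere of $\nu_0$. Their boundaries $\rho_1$ and $\rho_2$ are left unglued, and we call them the \emph{ports}.

By the distance condition, the result is a pure two-dimensional simplicial complex $X$. We call its simplices \emph{points}, \emph{edges} and \emph{triangles}. A \emph{flag} is a triple $v\subset e\subset f$ of a point, an edge and a triangle. Any two members of a flag form an \emph{incident pair}.

\begin{lem}\label{lem:chain}
The real $2$-chains of $X$ whose boundary is supported on the ports are the multiples of a single chain $\zeta^\circ$. For suitable orientations of the ports,
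\[
\partial\zeta^\circ=K\rho_1-(K+1)\rho_2 .
\]
\end{lem}

\begin{proof}
The boundary of a chain vanishes on the interior edges of a punctured sphere exactly when the chain restricts to a multiple of that oriented surface. It then vanishes on the circles of the equations exactly when these multiples solve the system. Their values on the spheres of $\mu_0$ and $\nu_0$ are proportional to $K$ and $K+1$.
\end{proof}

Give the simplices on the circle of an equation the level of that equation. Give every other simplex the level of its unknown. Each level contains at most $\Delta$ simplices, where $\Delta$ is an absolute constant. The points and edges of a triangle of level $k$ have level $k$ or $k-1$.

\subsection{The coloring}
Let $q=\lceil\sqrt{r+1}\,\rceil$. Going back and forth along the rows of the grid $\{0,\ldots,q-1\}^2$, choose distinct elements $g_0=(0,0),g_1,\ldots,g_r$ such that consecutive ones differ by $\pm1$ in exactly one coordinate. Put $g_{-1}=g_0$.

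For a simplex $\xi$ of level $k$, put $g(\xi)=g_k$. Define its \emph{position} to be
\begin{itemize}
\item the first coordinate of $g_k$, if $\xi$ is a point;
\item the second coordinate of $g_k$, if $\xi$ is an edge;
\item the smaller of the coordinate sums of $g_{k-1}$ and $g_k$, if $\xi$ is a triangle.
\end{itemize}
Number the simplices within each positive level by distinct integers from $1$ to $\Delta$, and those of level $0$ by distinct integers from $\Delta+1$ to $2\Delta$.

The \emph{color} $\chi(\xi)$ consists of the dimension, the position and the number of $\xi$, together with $g(\xi)$ modulo $7$. There are $m=O(q)$ colors. A simplex of level $0$ has position $0$ and shares its color with no other simplex.

Three colors of dimensions $0,1,2$, with positions $h,i,j$ respectively, are called \emph{tight} if $h+i-j\in\{0,1\}$.

\begin{lem}\label{lem:color}
The coloring has the following properties.
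\begin{enumerate}
\item The colors of a flag are tight.
\item An incident pair is determined by its two colors.
\item If three colors are tight, and any two of them are the colors of some incident pair, then they are the colors of a flag.
\end{enumerate}
\end{lem}

\begin{proof}
Consider a flag with positions $h,i,j$ whose triangle has level $k$. As $g_{k-1}$ and $g_k$ differ in at most one coordinate, $(h,i)$ equals one of them. This proves (1). It also shows that $(h,i)$ is within distance $1$ of $g(\xi)$ for each member $\xi$ of the flag. Distances here are in the maximum norm.

Define the \emph{location} of a pair of colors to be $(h,i)$ for a point and an edge, $(j-i,i)$ for an edge and a triangle, and $(h,j-h)$ for a point and a triangle. For tight colors, all three locations are within distance $1$ of $(h,i)$. So if $\xi$ belongs to an incident pair, then $g(\xi)$ is within distance $2$ of the location of the colors of that pair.

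Two simplices of the same color are equal if their values of $g$ are within distance $6$. For two incident pairs with the same colors, corresponding values of $g$ are within distance $4$. This proves (2).

In (3), all members of the three incident pairs have their value of $g$ within distance $3$ of $(h,i)$. Members of equal color therefore coincide, and the three pairs form a flag.
\end{proof}

\subsection{The state graph}\label{sub:graph}
Put $p=2m+12$. We give the colors of points distinct \emph{times} in $\{1,\ldots,p\}$, and write $\tau(v)$ for the time of $\chi(v)$. In the cyclic order given by the orientation, the points of $\rho_1$ get the times $\eta,\eta+4,\eta+8$, and those of $\rho_2$ get $\eta+2,\eta+6,\eta+10$. All other colors of points get times of the parity opposite to that of $\eta$.

The digraph $G$ has the following disjoint parts:
\begin{itemize}
\item three paths $z_0\to z_1\to\cdots\to z_p$, called the \emph{plain}, \emph{early} and \emph{late clocks}, where the early and the late clock each have a two-cycle attached at $z_1$ through one new state;
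\item one state for each color of an edge or a triangle;
\item a cycle with arcs $y_t\to y_{t+1}$, $t\in\Z/p\Z$, called the \emph{wheel}.
\end{itemize}
The incident pairs $(v,e)$, $(e,f)$ and $(v,f)$ give the remaining arcs, respectively
\[
z_{\tau(v)}\to\chi(e),\qquad \chi(e)\to\chi(f),\qquad \chi(f)\to y_{\tau(v)}.
\]
We call them \emph{entry}, \emph{middle} and \emph{exit arcs}. If $e$ is not on a port, the entry arc of $(v,e)$ starts on the plain clock. If $e$ is on a port, it starts on the early clock when $v$ is the end of $e$ with the smaller time, and on the late clock otherwise. By Lemma~\ref{lem:color}(2), distinct incident pairs give distinct arcs.

The number of states of $G$ is at most $4p+5+m=O(q)$, with an absolute implied constant, and $q\le\sqrt{c_0}\,S+2$. We fix $c_0$ so small that $G$ has at most $S$ states for all large $S$, and regard these states as elements of $[S]$. Then $n\ge S>4p$.

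\section{Lower Bound}\label{sec:lower}

We keep $T$ and $G$ as in Section~\ref{sec:construction}. For each $n'\ge S$ with $n'\equiv n\pmod2$, let $\W_{n'}$ consist of the following words with $n'$ arcs. Each starts at the state $z_0$ of the appropriate clock.
\begin{itemize}
\item For each flag $(v,e,f)$, the \emph{flag word} runs straight along the clock, takes the entry, middle and exit arcs of the flag, and spends its remaining steps on the wheel. It ends at $y_{n'-3}$.
\item For each incident pair $(v,e)$ with $e$ on a port, the \emph{port word} runs along the clock, making $(n'-1-\tau(v))/2$ turns around the two-cycle on the way, and ends with the entry arc of $(v,e)$.
\end{itemize}

Let $A$, $B$ and $Y$ be the vectors $a(C)/|C|$ for the early two-cycle, the late two-cycle and the wheel, respectively. They are linearly independent. The count vectors of the flag words and port words are
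\begin{equation}\label{eq:counts}
a_{vef}=R_{ve}+M_{ef}+E_{vf},\qquad a_{ve}=R_{ve}+(n'-1-\tau(v))Z_{ve}.
\end{equation}
Here $R_{ve}$ counts the straight run along the clock and the entry arc, $M_{ef}$ counts the middle arc, and $E_{vf}$ counts the exit arc and the steps on the wheel. The vector $Z_{ve}$ is $A$ for the early clock and $B$ for the late clock.

\begin{lem}\label{lem:linear}
The linear combinations of the count vectors of $\W_{n'}$ whose value lies in $\Span(A,B,Y)$ are the multiples of a single nontrivial combination. Its value is $(n-n')(A-B)$.
\end{lem}

\begin{proof}
Suppose that $\sum\alpha_{vef}a_{vef}+\sum\alpha_{ve}a_{ve}$ lies in $\Span(A,B,Y)$. Then it vanishes on all entry, middle and exit arcs. Orient the simplices of $X$, directing each port edge from its smaller time to its larger time. Let $[f:e]$ and $[e:v]$ be the incidence signs.

Each pair $(e,f)$ or $(v,f)$ lies in exactly two flags. Vanishing on the middle and exit arcs thus says that $\alpha$ alternates in sign around the six flags of each triangle. Equivalently,
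\[
\alpha_{vef}=\zeta_f\,[f:e]\,[e:v]
\]
for some $2$-chain $\zeta$. The flag words then contribute $[e:v](\partial\zeta)_e$ to the entry arc of $(v,e)$. Vanishing on the entry arcs says that $\partial\zeta$ is supported on the ports and that
\[
\alpha_{ve}=-[e:v](\partial\zeta)_e .
\]
By Lemma~\ref{lem:chain}, $\zeta$ is a multiple of $\zeta^\circ$.

Conversely, define the coefficients by these formulas with $\zeta=\zeta^\circ$. All terms $R$, $M$ and $E$ in \eqref{eq:counts} cancel. A port edge with times $t<t'$ contributes
\[
(\partial\zeta^\circ)_e\,\big((n'-1-t)A-(n'-1-t')B\big).
\]
A port with times $t_1<t_2<t_3$ is the chain $e_{12}+e_{23}-e_{13}$, where $e_{ij}$ joins the points with times $t_i$ and $t_j$. Taken with coefficient $1$, it contributes $(n'-1-t_2)(A-B)$. The middle times of $\rho_1$ and $\rho_2$ are $\eta+4$ and $\eta+6$. The value of the combination is therefore $A-B$ multiplied by
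\[
K(n'-\eta-5)-(K+1)(n'-\eta-7)=2K-(n'-\eta-7).
\]
By \eqref{eq:K}, this factor is $n-n'$.
\end{proof}

\begin{lem}\label{lem:face}
There is a face $F$ of $P_{S,T}$ whose words are exactly those of $\W_n$.
\end{lem}

\begin{proof}
We pass to smaller faces in three steps.

\emph{Step 1.} Let $I$ consist of the three states $z_0$. Let $J$ consist of $y_{n-3}$ and the colors of the six port edges. Set all coordinates outside $G$ to zero, and then maximize
\[
\sum_{i\in I}(x_{i+}-x_{+i})-\sum_{i\in J}(x_{i+}-x_{+i}).
\]
The sets $I$ and $J$ are disjoint. By \eqref{eq:div}, we obtain a face $F_0$ whose words are the words in $G$ from $I$ to $J$.

We list these words. A port edge shares its color with no other simplex, so the words ending at the colors of port edges are exactly the port words. Any other word on $F_0$ makes some number $k\ge0$ of turns around a two-cycle, leaves its clock at some $z_t$, takes a middle arc, and enters the wheel at some $y_{t'}$. It ends at $y_{n-3}$, so
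\begin{equation}\label{eq:time}
t'\equiv t+2k\pmod p .
\end{equation}

If $k=0$, its entry and exit arcs belong to the same color of a point. The word then determines three colors, any two of which are the colors of an incident pair.

If $k\ge1$, we call the word \emph{delayed}. Its entry arc belongs to a pair $(v,e)$ with $e$ on a port. Let $f$ be the unique triangle containing $e$. Both $e$ and $f$ have level $0$, so their colors are not shared. The middle arc is therefore that of $(e,f)$, and the exit arc is that of $(\bar v,f)$ for some point $\bar v$ of $f$. Since $p$ is even, \eqref{eq:time} shows that $\tau(\bar v)$ has the parity of $\eta$. Hence $\bar v$ is on a port, and so it is an end of $e$.

\emph{Step 2.} Write $h,i,j$ for the positions of a point, an edge and a triangle. Give the entry, middle and exit arcs the respective costs
\[
(h+i)(h+i-1),\qquad j(j+1)-2ij,\qquad -2hj,
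\]
and give all other arcs cost $0$. Port words and delayed words involve only simplices of position $0$, so they cost $0$. A word ending on the wheel with $k=0$ costs
\[
(h+i-j)(h+i-j-1)\ge0 .
\]
Equality holds exactly when its three colors are tight. By Lemma~\ref{lem:color}, this means that it is a flag word. We obtain a face $F_1$ of $F_0$ whose words are those of $\W_n$ and the delayed words.

\emph{Step 3.} By Lemma~\ref{lem:linear} with $n'=n$, the span of the count vectors of $\W_n$ meets $\Span(A,B,Y)$ only in $0$. So there is a linear functional $\psi$ that vanishes on these count vectors and satisfies
\[
\psi(A)=n,\qquad\psi(B)=n+1,\qquad\psi(Y)=0 .
\]
It remains to show that $\psi$ is positive on the count vector $x$ of every delayed word.

With the notation of Step 1, write $\tau(v)+2k=\tau(\bar v)+\ell p$. All times lie in $\{1,\ldots,p\}$, so $\ell\ge0$. The delayed word makes $\ell$ fewer turns around the wheel than the flag word of $(\bar v,e,f)$. Thus
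\begin{align*}
x&=R_{ve}+2kZ_{ve}+M_{ef}+E_{\bar vf}-\ell pY\\
&=a_{\bar vef}+a_{ve}-a_{\bar ve}+\big(n-1-\tau(\bar v)\big)(Z_{\bar ve}-Z_{ve})+\ell p\,(Z_{ve}-Y).
\end{align*}
If $\ell\ge1$, then $\psi(x)\ge -n+pn>0$. If $\ell=0$, then $\tau(v)<\tau(\bar v)$, so $Z_{ve}=A$ and $Z_{\bar ve}=B$. In this case $\psi(x)=n-1-\tau(\bar v)>0$. Hence $F=F_1\cap\{\psi=0\}$ is the required face.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be large and $3\le T\le2^{c_0S^2}$. Suppose that $P_{S,T}$ is combinatorially equivalent to $P_{S,T'}$ with $T'\ne T$. By Proposition~\ref{prop:rigid}, we have $n,n'\ge S$, and there is an equivalence $\Phi$ that preserves the supports of vertices. Construct $G$ for this $T$, and let $F$ be the face from Lemma~\ref{lem:face}.

No word of $\W_n$ has its support inside the support of another. So these words give distinct vertices of $F$. By Lemma~\ref{lem:linear} with $n'=n$, these vertices are linearly dependent. They all have coordinate sum $n$, so they are affinely dependent. Therefore $F$ is not a simplex.

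We now identify the vertices of $\Phi(F)$ from their supports. The support of a port word is a path with a two-cycle attached at an inner state. A word with exactly this support runs from the first state of the path to the last. Hence $n'\equiv n\pmod 2$, and $\Phi$ sends each port word of $\W_n$ to the corresponding port word of $\W_{n'}$.

Since $n>4p$, the support of a flag word is a path followed by the whole wheel. A word with exactly this support starts at the first state of the path and has no choices afterwards. So $\Phi$ sends each flag word of $\W_n$ to the corresponding flag word of $\W_{n'}$.

The vertices of $\Phi(F)$ are thus the count vectors of $\W_{n'}$. As $n'\ne n$, Lemma~\ref{lem:linear} shows that they are linearly independent. Then $\Phi(F)$ is a simplex while $F$ is not, a contradiction.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

The finiteness found in \cite{HMY} for three states holds for every $S$, but Corollary~\ref{cor:main} limits how far it can be made explicit. A case-by-case list of the face lattices needs $2^{\Theta(S^2)}$ cases. For large $S$, a computation restricted to $T\le2^{c_0S^2}$ will never meet the same face lattice twice.

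Our lower bound is asymptotic. We have not tried to optimize $c_0$ or $S_0$, and Theorem~\ref{thm:lower} says nothing about small numbers of states.

\begin{prob}
Determine $T_0(4)$ and $T_0(5)$. Does $S^{-2}\log T_0(S)$ converge?
\end{prob}

Different face lattices can have the same $f$-vector, and our argument does not rule out cancellation between changes in different parts of the polytope.

\begin{prob}
Does the $f$-vector of $P_{S,T}$ also need time $2^{\Omega(S^2)}$ to become periodic?
\end{prob}

Finally, Section~\ref{sec:structure} uses the absence of self-loops and of initial parameters.

\begin{prob}
Does Theorem~\ref{thm:lower} hold for Models (a), (b) and (c) of \cite{HMY}?
\end{prob}

\begin{thebibliography}{99}

\bibitem{OM}
A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
\newblock {\em Oriented Matroids}, second edition.
\newblock Cambridge University Press, 1999.

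\bibitem{CW}
D.~Calegari and A.~Walker.
\newblock Integer hulls of linear polyhedra and scl in families.
\newblock {\em Trans. Amer. Math. Soc.}, 365:5085--5102, 2013.

\bibitem{DO}
J.~A. De Loera and S.~Onn.
\newblock All linear and integer programs are slim 3-way transportation programs.
\newblock {\em SIAM J. Optim.}, 17:806--821, 2006.

\bibitem{ES}
F.~Eisenbrand and G.~Shmonin.
\newblock Carath\'eodory bounds for integer cones.
\newblock {\em Oper. Res. Lett.}, 34:564--568, 2006.

\bibitem{HMTY}
D.~Haws, A.~Mart\'in del Campo, A.~Takemura, and R.~Yoshida.
\newblock Markov degree of the three-state toric homogeneous Markov chain model.
\newblock {\em Beitr. Algebra Geom.}, 55:161--188, 2014.

\bibitem{HMY}
D.~Haws, A.~Mart\'in del Campo, and R.~Yoshida.
\newblock Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model.
\newblock In T.~Hibi, editor, {\em Harmony of Gr\"obner Bases and the Modern Industrial Society}. World Scientific, 2012. arXiv:1108.0481.

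\bibitem{Kuo}
E.~H. Kuo.
\newblock Viterbi sequences and polytopes.
\newblock {\em J. Symbolic Comput.}, 41:151--163, 2006. arXiv:math/0401342.

\bibitem{Nachtigall}
K.~Nachtigall.
\newblock Powers of matrices over an extremal algebra with applications to periodic graphs.
\newblock {\em Math. Methods Oper. Res.}, 46:87--102, 1997.

\bibitem{Newman}
A.~Newman.
\newblock Small simplicial complexes with prescribed torsion in homology.
\newblock {\em Discrete Comput. Geom.}, 62:433--460, 2019. arXiv:1707.09271.

\bibitem{Noren}
P.~Nor\'en.
\newblock The three-state toric homogeneous Markov chain model has Markov degree two.
\newblock {\em J. Symbolic Comput.}, 68:285--296, 2015.

\bibitem{Whitney}
H.~Whitney.
\newblock Congruent graphs and the connectivity of graphs.
\newblock {\em Amer. J. Math.}, 54:150--168, 1932.

\end{thebibliography}

\end{document}
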